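\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}^{1,\alpha}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Er}{\operatorname{Er}}

\begin{document}

\title{The Sharp H\"older Exponent for Generic Stability of Error Bounds
for Nonconvex Semi-infinite Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of inequalities on $\R^n$ with a compact index set, jointly continuous values and gradients, and gradients that are locally $\alpha$-H\"older uniformly in the index. Convexity is not assumed. We prove that every such system can be given stable local error bounds, by adding to all its constraints one function of arbitrarily small $C^{1,\alpha}$ norm, if and only if $\alpha\ge (n-1)/(n+1)$. For coercive, strictly feasible systems the resulting error bound is global. Strictly above this exponent, almost every affine function is a suitable perturbation. Below it, there is a nonempty $C^{1,\alpha}$-open set of single inequalities, each of which fails to have a local error bound at some point. The critical case is settled by a blow-up argument and the Borsuk--Ulam theorem. As an application, the maps $\R^n\to\R^m$ having $0$ as a regular value are dense in the $C^{1,\alpha}$ norm if and only if $\alpha\ge d/(d+2)$, where $d=n-m\ge1$.
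\end{abstract}

\section{Introduction}

Consider the problem of finding $x\in\R^n$ such that
\begin{equation}\label{sys}
f_t(x)\le 0\quad\text{for all } t\in T,
\end{equation}
where $T$ is a compact Hausdorff space and the functions $f_t$ are differentiable but need not be convex. We ask when an arbitrarily small change of the data gives \eqref{sys} an error bound that survives further perturbation.

An error bound estimates the distance to the solution set by a multiple of the constraint violation. Hoffman \cite{Hof} proved that every consistent finite linear system has one. Nonlinear and infinite systems may have none, and an error bound that does hold may be destroyed by small errors in the data. This matters because error bounds underlie sensitivity estimates, exact penalization and convergence rates; see \cite{Pang}.

The stability question was taken up for linear systems by Luo and Tseng \cite{LT} in 1994. Subdifferential criteria for convex systems were obtained by Ngai, Kruger and Th\'era \cite{NKT,KNT} in 2010 and developed by Kruger, L\'opez and Th\'era \cite{KLT} in 2018. Zheng and Wei \cite{ZW} treated a class of nonconvex systems in 2012. Our starting point is the work of Wei, Th\'era and Yao \cite{WTY}; see also \cite{WTY2}. They characterize stability of convex systems through the minimax values of the directional derivatives of the active constraints. They also show that instability is always detected by adding the \emph{same} affine function to every constraint, and they propose the nonconvex case for further study.

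These results decide whether a given system is stable. The role of common perturbations in \cite{WTY} suggests a converse question: can a common perturbation also \emph{remove} instability, and are stable systems typical at all? For nonconvex data, the known answers rest on Sard-type theorems. They apply to finitely many $C^n$ constraints (Spingarn and Rockafellar \cite{SR}), to sufficiently smooth families over a finite-dimensional index manifold (Jongen, Twilt and Weber \cite{JTW}; Barbet, Dambrine, Daniilidis and Rifford \cite{BDDR}), and to definable constraints (Bolte, Hochart and Pauwels \cite{BHP}). Sard's theorem fails for functions with $\alpha$-H\"older gradients when $n\ge2$ and $\alpha<1$; see \cite{Whi,Mor}. Smoothing the data gives approximation in $C^1$, but in general not in the norm of the class to which the data belong.

We show that the answer depends on whether $\alpha$ reaches
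\[
\alpha_n:=\frac{n-1}{n+1}.
\]
For the systems of class $C^{1,\alpha}$ defined in Section 3, the following holds.
\begin{itemize}
\item If $\alpha\ge\alpha_n$, a generic common $C^{1,\alpha}$ perturbation gives stable local error bounds at all solutions, whatever $T$ is. For small perturbations of a coercive, strictly feasible system, the error bound is global (Theorem \ref{main}).
\item If $\alpha>\alpha_n$, almost every common affine perturbation does the same (Theorem \ref{affine}).
\item If $\alpha<\alpha_n$, there is a single inequality all of whose small $C^{1,\alpha}$ perturbations fail to have a local error bound at some point (Theorem \ref{robust}).
\end{itemize}
For $m<n$ equations, the same analysis gives the sharp exponent for the density of transversality in the $C^{1,\alpha}$ norm (Theorem \ref{eq}).

The main difficulty is the case $\alpha=\alpha_n$. The endpoint Sard theorems of Bates \cite{Bat} and Moreira \cite{Mor} gain a small factor at density points of the critical set. No such gain is available here, because every point is critical for some affine perturbation. A dimension count alone is also inconclusive: by recent results of Badger and Palmer \cite{BP} and Shchepin \cite{Shc}, a square can be mapped onto a cube at the critical H\"older exponent. We show instead that, after a preliminary perturbation, the degenerate points are isolated and can be removed one at a time.

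Several tools are borrowed. Our covering estimate uses a rescaled form of Minty's parametrization \cite{Min}. Nullity of the set of tangent hyperplanes is known in the setting of differences of convex functions (see Pokorn\'y and Rataj \cite{PR}), which covers the qualitative part of Theorem \ref{affine} for $\alpha=1$. Blowing up at a density point to obtain an open map, and then applying topology, is a strategy from analysis on metric spaces; see David and Kleiner \cite{DK}. The counterexample combines a self-similar construction in the spirit of Whitney \cite{Whi} with the kind of covering property that makes the blenders of Bonatti and D\'iaz \cite{BD} persistent.

Section 2 fixes notation. Section 3 states and proves the results on inequality systems. Section 4 applies them to equality constraints, and Section 5 records what remains open.

\section{Preliminaries}

Throughout, $n\ge1$ and $0<\alpha\le1$. We write $|\cdot|$ for the Euclidean norm, $\BB$ for the closed unit ball, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\vol$ for outer Lebesgue measure. The distance from $x$ to $S$ is $\dd(x,S)$, with $\dd(x,\emptyset)=+\infty$. The constant $C$ may change from line to line.

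For $g\in C^1(\R^n)$ put
\[
[\nabla g]_\alpha:=\sup_{x\ne y}\frac{|\nabla g(x)-\nabla g(y)|}{|x-y|^\alpha},\qquad
\|g\|_0:=|g(0)|+\sup|\nabla g|,\qquad
\|g\|_\alpha:=\|g\|_0+[\nabla g]_\alpha .
\]
The functions with $\|g\|_\alpha<\infty$ form a Banach space $\C=\C(\R^n)$, which contains the affine functions. The Taylor polynomial $J_xg:=g(x)+\langle\nabla g(x),\cdot-x\rangle$ satisfies
\begin{equation}\label{taylor}
|g(y)-J_xg(y)|\le[\nabla g]_\alpha|y-x|^{1+\alpha}.
\end{equation}
If $\alpha<1$, $0<\rho_{j+1}\le\rho_j/2$ and $u_j\in C^2(\R^n)$, then
\begin{equation}\label{series}
|\nabla u_j|\le\kappa\rho_j^{\alpha},\quad |\nabla^2u_j|\le\kappa\rho_j^{\alpha-1}\ \text{ for all }j
\quad\Longrightarrow\quad \Big[\sum_j\nabla u_j\Big]_\alpha\le C_\alpha\kappa .
\end{equation}
To see this, use the first bound when $\rho_j\le|x-y|$ and the second otherwise.

Let $\A$ be the space of affine functions on $\R^n$, identified with $\R^{n+1}$ through $a\mapsto(a(0),\nabla a)$. Set
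\[
\|a\|_{x,r}:=\max\Big\{\frac{|a(x)|}{r^{1+\alpha}},\frac{|\nabla a|}{r^\alpha}\Big\},\qquad
\|a\|:=\|a\|_{0,1},\qquad \sigma:=(n+1)(\alpha-\alpha_n).
\]
Then $\|a\|_{x',r}\le(1+|x-x'|/r)\|a\|_{x,r}$, and
\begin{equation}\label{plate}
\vol\{a\in\A:\|a\|_{x,r}\le1\}=c_nr^{(n+1)\alpha+1}=c_nr^{n+\sigma}.
\end{equation}

For $\Gamma\subseteq\R^n\times\A$, $E\subseteq\R^n$ and $g\in C^1(\R^n)$ define
\[
\Gamma(E):=\{a:(x,a)\in\Gamma\text{ for some }x\in E\},\qquad
\Gamma\oplus g:=\{(x,a+J_xg):(x,a)\in\Gamma\}.
\]
The \emph{fibres} of $\Gamma$ are the sets $\Gamma^{-1}(a):=\{x:(x,a)\in\Gamma\}$. We call $\Gamma$ \emph{light} if all its fibres are totally disconnected, and \emph{$L$-admissible} if
\begin{equation}\label{adm}
a(x)\ge a'(x)-L|x-x'|^{1+\alpha}\quad\text{for all }(x,a),(x',a')\in\Gamma .
\end{equation}
Property \eqref{adm} passes to subsets and to Hausdorff limits. If it holds, then $\Gamma\oplus g$ is $(L+[\nabla g]_\alpha)$-admissible by \eqref{taylor}.

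We use the Borsuk--Ulam theorem in this form: a continuous map from a sphere centred at $0$ in an $(n+1)$-dimensional normed space into $\R^n$ takes the same value at some pair of antipodal points.

\section{Generic Stability of Error Bounds for Semi-infinite Constraint Systems}

Let $T$ be a nonempty compact Hausdorff space. A \emph{system of class $C^{1,\alpha}$}, or simply a \emph{system}, is a function $F:T\times\R^n\to\R$ such that $F$ and $\nabla_xF$ are continuous and the gradients of $f_t:=F(t,\cdot)$ are $\alpha$-H\"older on each bounded set, uniformly in $t$. Put
\[
f(x):=\max_{t\in T}f_t(x),\qquad T_f(x):=\{t:f_t(x)=f(x)\},\qquad S_F:=\{x:f(x)\le0\}.
\]
For a second system $\tilde F$ we write $\tilde f_t$ and $\tilde f$. The system with components $f_t+g$ is denoted by $F+g$. We call $F$ \emph{coercive} if $\liminf_{|x|\to\infty}f(x)/|x|>0$, and \emph{strictly feasible} if $\inf f<0$.

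The system has a \emph{local error bound} at $\bar x\in S_F$ if, for some $c>0$,
\begin{equation}\label{eb}
c\,\dd(x,S_F)\le[f(x)]_+
\end{equation}
on a neighbourhood of $\bar x$. It has a \emph{global error bound} if \eqref{eb} holds on $\R^n$. The best global constant is $\Er F$, taken to be $0$ if there is none. Either bound is \emph{stable} if it holds, with one constant and on one neighbourhood, for all systems $\tilde F$ with $\sup_t\|\tilde f_t-f_t\|_0$ small enough.

Finally, $F$ is \emph{regular} if
\begin{equation}\label{reg}
\min_{|v|=1}\ \max_{t\in T_f(x)}\langle\nabla f_t(x),v\rangle<0\quad\text{whenever }f(x)=0 .
\end{equation}
The left-hand side is the minimax value of \cite{WTY}, and \eqref{reg} is the extended Mangasarian--Fromovitz condition. It is equivalent to the existence of a stable local error bound at every solution (Proposition \ref{crit}).

Our main result is the following.

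\begin{theorem}\label{main}
Fix $n\ge1$, $\alpha\in(0,1]$ and $T$. For systems of class $C^{1,\alpha}$ on $T\times\R^n$, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\alpha\ge(n-1)/(n+1)$.
\item[\rm(ii)] For every system $F$, the functions $g$ for which $F+g$ is regular form a dense $G_\delta$ subset of $\C$.
\item[\rm(iii)] For every coercive, strictly feasible system $F$, the functions $g$ for which $F+g$ has a stable global error bound form an open dense subset of some ball about $0$ in $\C$.
\item[\rm(iv)] For every coercive, strictly feasible system $F$, there are arbitrarily small $g\in\C$ such that $F+g$ has a local error bound at each of its solutions.
\end{itemize}
If $T$ has an isolated point, in particular if $T$ is finite, they are also equivalent to:
\begin{itemize}
\item[\rm(v)] For every coercive, strictly feasible system $F$, there are systems $\tilde F$, with $\sup_t\|\tilde f_t-f_t\|_\alpha$ arbitrarily small, that have a local error bound at each of their solutions.
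\end{itemize}
\end{theorem}

The next two theorems say more on each side of the critical exponent.

\begin{theorem}\label{affine}
Let $\alpha>\alpha_n$ and let $F$ be a system of class $C^{1,\alpha}$. Then $F+a$ is regular for almost every $a\in\A$. If $F$ is coercive and strictly feasible, there are $C,\eta>0$ such that
\[
\vol\{a\in\A:\|a\|\le\eta,\ \Er(F+a)<\varepsilon\}\le C\varepsilon^{\,n+1-2n/(1+\alpha)}\quad\text{for all }\varepsilon>0 .
\]
\end{theorem}

\begin{theorem}\label{robust}
Let $0<\alpha<\alpha_n$. There are $\rho,\varepsilon\in(0,1/4)$ and a coercive $f\in\C$ with $\inf f<0$ that have the following property. Whenever $\|g\|_\alpha\le\varepsilon$, there are a zero $\bar x$ of $f+g$ and points $u_k\to\bar x$ such that
\begin{equation}\label{bumps}
0<f+g\le19\rho^{k(1+\alpha)}\quad\text{on }\bar B(u_k,\rho^{k+1})\subseteq\BB .
\end{equation}
In particular, the inequality $f+g\le0$ has no local error bound at $\bar x$, even with $[f+g]_+$ replaced by $[f+g]_+^\theta$ for some $\theta>1/(1+\alpha)$.
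\end{theorem}

The proofs are given in Section \ref{proofs}. They depend on a study of the affine functions tangent to $f$.

\subsection{A Primal Criterion for Stability}

By Danskin's formula, the directional derivative $d^+f(x,\cdot)$ is the support function of the compact convex set
\[
\partial f(x):=\operatorname{conv}\{\nabla f_t(x):t\in T_f(x)\}.
\]
So the minimax value in \eqref{reg} is negative exactly when $0\notin\partial f(x)$, and it then equals $-\dd(0,\partial f(x))$. For a closed ball $K$ put
\[
\mu_K(F):=\inf_{x\in K}\max\{|f(x)|,\ \dd(0,\partial f(x))\}.
\]
Suppose that systems $F^k$ satisfy $\sup_t\|f^k_t-f_t\|_0\to0$, and that $x_k\to x$, $p_k\in\partial f^k(x_k)$ and $p_k\to p$. Write $p_k$ as a convex combination of $n+1$ active gradients, and pass to a subnet along which the indices and weights converge. This gives $p\in\partial f(x)$. Consequently the infimum above is attained, and $\mu_K$ is lower semicontinuous for this convergence of systems. The system is regular if and only if $\mu_K(F)>0$ for every $K$.

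The following criterion is of a standard kind (compare \cite{JTW,ZW}). We include a proof because the estimate \eqref{margin} is needed.

\begin{proposition}\label{crit}
\begin{itemize}
\item[\rm(i)] A system is regular if and only if it has a stable local error bound at each of its solutions.
\item[\rm(ii)] If $F$ is coercive and strictly feasible, there are $c,\eta>0$ and a closed ball $K$ such that
\begin{equation}\label{margin}
\Er\tilde F\ge c\min\{1,\mu_K(\tilde F)\}\quad\text{whenever }\sup_t\|\tilde f_t-f_t\|_0<\eta .
\end{equation}
Hence such a system is regular if and only if it has a stable global error bound.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mu_K(\tilde F)\ge\mu>0$. We claim that
\begin{equation}\label{descent}
\dd(x,S_{\tilde F})\le2\tilde f(x)/\mu\quad\text{if }\bar B(x,1)\subseteq K\text{ and }0<\tilde f(x)\le\mu/2 .
\end{equation}
Let $z$ minimize $[\tilde f]_++\frac\mu2|\cdot-x|$ over $\R^n$. Then $|z-x|\le2\tilde f(x)/\mu\le1$ and $\tilde f(z)\le\mu/2$. If $\tilde f(z)>0$, then $d^+\tilde f(z,v)\ge-\mu/2$ for all unit vectors $v$, so $\dd(0,\partial\tilde f(z))\le\mu/2$. This contradicts $\mu_K(\tilde F)\ge\mu$. Thus $z\in S_{\tilde F}$, which proves \eqref{descent}.

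(i) Let $F$ be regular and $\bar x\in S_F$. Take $K=\bar B(\bar x,2)$ and $\mu=\mu_K(F)/2$. For $\tilde F$ near $F$ and $x$ near $\bar x$ we have $\mu_K(\tilde F)\ge\mu$ and $\tilde f(x)\le\mu/2$, so \eqref{descent} gives a stable local error bound.

Conversely, if $f(\bar x)=0$ and $0\in\partial f(\bar x)$, then $f\ge-C|\cdot-\bar x|^{1+\alpha}$ near $\bar x$. For small constants $s>0$ it follows that $\dd(\bar x,S_{F+s})\ge(s/C)^{1/(1+\alpha)}$, while the violation at $\bar x$ is $s$. So there is no stable local error bound at $\bar x$.

(ii) Choose $R\ge1$ and $\kappa,\eta>0$ so that every $\tilde F$ in \eqref{margin} has a solution and satisfies $\tilde f(x)\ge\kappa|x|$ for $|x|\ge R$. Put $K=\bar B(0,R+1)$ and suppose that $\mu:=\mu_K(\tilde F)>0$. If $|x|\ge R$, then $\dd(x,S_{\tilde F})\le2|x|\le2\tilde f(x)/\kappa$. If $|x|\le R$ and $\tilde f(x)>\mu/2$, then $\dd(x,S_{\tilde F})\le2R\le4R\tilde f(x)/\mu$. The remaining points outside $S_{\tilde F}$ are covered by \eqref{descent}. This proves \eqref{margin}. The last assertion follows from (i) and the lower semicontinuity of $\mu_K$.
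\end{proof}

\begin{remark}
In \cite{WTY} a positive minimax value also gives stability, because the perturbations there keep a reference point feasible. Here the constant term is perturbed too.
\end{remark}

\subsection{Tangent Affine Functions of $f$}

Define
\[
\Gamma_f:=\{(x,a)\in\R^n\times\A:\ a(x)=f(x),\ \nabla a\in\partial f(x)\}.
\]
This set is closed, and its part over a compact subset of $\R^n$ is compact. Moreover,
\begin{equation}\label{dict}
\Gamma_{f+g}=\Gamma_f\oplus g,\qquad \mu_K(F-a)=0\iff a\in\Gamma_f(K).
\end{equation}
Put $L(F):=\sup_t[\nabla f_t]_\alpha$. If this number is finite, then $\Gamma_f$ is $L(F)$-admissible. Indeed, apply \eqref{taylor} to the constraints active at $x'$ and take convex combinations.

When working on a fixed ball $K$ we may assume that $L(F)\le1/2$. To achieve this, multiply $F$ by a smooth compactly supported function equal to $1$ near $K$, and then by a small positive constant.

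For $0<r\le1$ define
\[
M_r:\R^n\times\A\to\R^n,\qquad M_r(x,a):=x+\tfrac14r^{1-\alpha}\nabla a .
\]

\begin{lemma}\label{cover}
Let $\Gamma$ be $1$-admissible and $0<r\le1$.
\begin{itemize}
\item[\rm(i)] If $(x,a),(x',a')\in\Gamma$ and $|M_r(x,a)-M_r(x',a')|\le\sqrt n\,r$, then
\begin{equation}\label{cell}
|x-x'|\le Cr,\qquad\|a-a'\|_{x,r}\le C,
\end{equation}
where $C$ depends only on $n$.
\item[\rm(ii)] If $\Gamma\subseteq E\times\{\|a\|\le R\}$ with $E$ bounded, then $\Gamma$ can be split into at most
\[
r^{-n}\vol\big(E+(R+\sqrt n)r^{1-\alpha}\BB\big)
\]
subsets such that \eqref{cell} holds for any two pairs in the same subset.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $b=a-a'$ and $s=|x-x'|/r$. By \eqref{adm},
\begin{equation}\label{two}
b(x)\ge-(sr)^{1+\alpha},\qquad b(x')\le(sr)^{1+\alpha}.
\end{equation}
Hence $\langle\nabla b,x-x'\rangle\ge-2(sr)^{1+\alpha}$. Taking the scalar product of $M_r(x,a)-M_r(x',a')$ with $x-x'$ gives $s^2-\frac12s^{1+\alpha}\le\sqrt n\,s$. Since $s^\alpha\le1+s$, we get $s\le2\sqrt n+1$. The definition of $M_r$ now gives $|\nabla b|\le Cr^\alpha$, and then \eqref{two} gives $|b(x)|\le Cr^{1+\alpha}$.

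(ii) Partition $\R^n$ into cubes of side $r$, and split $\Gamma$ according to the cube containing $M_r(x,a)$. Every cube that occurs lies in $E+(R+\sqrt n)r^{1-\alpha}\BB$.
\end{proof}

\subsection{Removal of Tangencies at the Critical Exponent}

In this subsection $n\ge2$ and $\alpha=\alpha_n$, so that $\sigma=0$ and $0<\alpha<1$.

\begin{lemma}\label{lusin}
Let $L(F)\le1$. Then $\vol\Gamma_f(E)\le C\vol E$ for every $E\subseteq\R^n$, where $C$ depends only on $n$. For almost every $a\in\A$, the fibre $\Gamma_f^{-1}(a)$ has finitely many points in each bounded set.
\end{lemma}

\begin{proof}
For a closed cube $E$, apply Lemma \ref{cover}(ii) to the part of $\Gamma_f$ over $E$, use \eqref{plate}, and let $r\to0$. For a general $E$, cover it by countably many cubes.

Now divide a closed cube $Q$ into $2^{kn}$ equal closed cubes, and let $N_k(a)$ be the number of them that meet $\Gamma_f^{-1}(a)$. Then $\int N_k\le C\vol Q$. If the fibre has infinitely many points in $Q$, then $N_k(a)\to\infty$. By Fatou's lemma this happens only on a null set.
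\end{proof}

The topological argument below needs information on \emph{all} fibres. Let $\mathcal H$ be the separable Banach space of $4\Z^n$-periodic $C^2$ functions, and put $W_k:=\BB\times\{\|a\|\le k\}$.

\begin{lemma}\label{light}
If $\Gamma\subseteq W_2$ is compact and $1$-admissible, then $\Gamma\oplus H$ is light for a dense set of $H\in\mathcal H$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$ and an interval $I\subset(-1,1)$ with distinct rational endpoints. Let $\mathcal B$ be the set of $H$ for which the $i$th coordinate projection of some fibre of $\Gamma\oplus H$ contains $I$. It is closed, by compactness of $\Gamma$. If $H$ avoids all these countably many sets, then $\Gamma\oplus H$ is light. By Baire's theorem it suffices to show that $\mathcal B$ has empty interior.

Let $H_0\in\mathcal H$. Choose $k>n(n+1)$ distinct numbers $\tau_1,\dots,\tau_k\in I$ and put
\[
D_l:=(\Gamma\oplus H_0)(\{y:y_i=\tau_l\}).
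\]
The set $\Gamma\oplus H_0$ becomes $1$-admissible when its second component is multiplied by a small constant. Apply Lemma \ref{cover}(ii) to its part over $E=\BB\cap\{y_i=\tau_l\}$. It shows that $D_l$ is covered by $O(r^{-n+1-\alpha})$ sets of the form $\{a:\|a-a'\|_{x,r}\le C\}$ with $x\in\BB$. Each of these is covered by $O(r^{-n})$ balls of radius $\varepsilon=r^{1+\alpha}$. Since
\[
\frac{2n-1+\alpha}{1+\alpha}=n+1-\frac1n,
\]
the set $D_l$ is covered by $O(\varepsilon^{-(n+1)+1/n})$ balls of radius $\varepsilon$. Every bounded part of
\[
N:=\{(a-d_1,\dots,a-d_k):a\in\A,\ d_l\in D_l\}\subseteq\A^k
\]
therefore has volume $O(\varepsilon^{k/n-(n+1)})$ as $\varepsilon\to0$. So $N$ is null.

Take functions $\chi_l\in C_c^\infty((-2,2)^n)$ with disjoint supports, with $\chi_l=1$ near $\BB\cap\{y_i=\tau_l\}$. Take $(b_1,\dots,b_k)\notin N$ arbitrarily small, and let $H$ be $H_0$ plus the periodic extension of $\sum_l\chi_lb_l$. If the fibre of $\Gamma\oplus H$ over some $a$ met all $k$ hyperplanes, we would have $a-b_l\in D_l$ for every $l$. This is excluded, so $H\notin\mathcal B$.
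\end{proof}

Let $\Delta_f$ be the set of points at which $\partial f$ is a singleton. It is a Borel set, and it has full measure by Rademacher's theorem. For $x\in\Delta_f$ we write $J_xf$ for the only element of $\Gamma_f(\{x\})$; it depends continuously on $x\in\Delta_f$. Define the blow-up
\[
f^{x,r}(y):=r^{-1-\alpha}(f-J_xf)(x+ry).
\]
It is the maximum function of a system with the same constant $L(F)$. We call $x\in\Delta_f$ a \emph{light point} of $f$ if there are $r_j\to0$ and a compact light set $\Gamma$ such that
\begin{equation}\label{lp}
\text{every cluster point of every sequence }(y_j,a_j)\in\Gamma_{f^{x,r_j}}\cap W_1\text{ belongs to }\Gamma .
\end{equation}

\begin{proposition}\label{prep}
Let $L(F)\le1/2$ and $0<\delta<1/2$. There is $h$ with $\|h\|_\alpha<\delta$ such that almost every point is a light point of $f+h$.
\end{proposition}

\begin{proof}
Put $\rho_j=2^{-j^2}$, and let $H_1,H_2,\dots$ be dense in the open ball of radius $\kappa$ about $0$ in $\mathcal H$. For a sequence $\omega=(\omega_j)$ of positive integers, set
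\[
h(x):=\sum_{j\ge1}\rho_j^{1+\alpha}H_{\omega_j}(x/\rho_j).
\]
By \eqref{series} we can fix $\kappa$ so that $\|h\|_\alpha<\delta$ for every $\omega$. Let $z_j(x)$ be the class of $x/\rho_j$ in $\R^n/4\Z^n$. Then
\begin{equation}\label{single}
h^{x,\rho_j}-(H_{\omega_j})^{z_j(x),1}\longrightarrow0\quad\text{in }C^1(\BB).
\end{equation}
Indeed, the term with index $i$ contributes $O((\rho_j/\rho_i)^{1-\alpha})$ to this difference if $i<j$, and $O((\rho_i/\rho_j)^\alpha)$ if $i>j$.

For $x\in\Delta_f=\Delta_{f+h}$ put
\[
\Theta_j(x):=\big(\Gamma_{f^{x,\rho_j}}\cap W_2,\ z_j(x)\big).
\]
This does not depend on $\omega$. It takes values in a compact metric space, the nonempty compact subsets of $W_2$ being given the Hausdorff metric. Its first component has closed graph over $\Delta_f$ and so is upper semicontinuous. Hence $\Theta_j$ is Borel. Consider the following Borel condition on $(x,\omega)$:
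\begin{quote}
$(*)$ for every $N$ there are $j_1,\dots,j_N\ge N$ with $\omega_{j_k}=k$ for all $k\le N$, such that the set $\{\Theta_{j_k}(x):k\le N\}$ has diameter less than $1/N$.
\end{quote}
Choose the $\omega_j$ independently, each equal to $k$ with probability $2^{-k}$. For fixed $x$, take a convergent subsequence of $\Theta_j(x)$. Almost surely every positive integer occurs infinitely often as $\omega_j$ along that subsequence, and then $(*)$ holds. By Fubini's theorem we can fix $\omega$ so that $(*)$ holds for almost every $x$.

Let $x$ be such a point, and write $j_k(N)$ for the indices in $(*)$. Along a sequence of values $N\to\infty$, the points $\Theta_{j_k(N)}(x)$ converge, uniformly in $k\le N$, to a limit $(\Gamma_\infty,z)$. The set $\Gamma_\infty$ is compact and $1$-admissible. Translations are isometries of $\mathcal H$, so Lemma \ref{light} gives $H$ of norm less than $\kappa$ for which $\Gamma_\infty\oplus H(z+\cdot)$ is light. Subtracting an affine function only relabels the fibres, so $\Gamma:=\Gamma_\infty\oplus H^{z,1}$ is light too.

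Choose $k(N)\le N$ with $H_{k(N)}\to H$, and put $r_N=\rho_{j_{k(N)}(N)}$. By \eqref{single}, $h^{x,r_N}\to H^{z,1}$ in $C^1(\BB)$. By \eqref{taylor}, $\|J_yh^{x,r_N}\|\le\delta$ for $y\in\BB$, whence
\[
\Gamma_{(f+h)^{x,r_N}}\cap W_1\subseteq\big(\Gamma_{f^{x,r_N}}\cap W_2\big)\oplus h^{x,r_N}.
\]
The sets on the right converge to $\Gamma$. This proves \eqref{lp} for $f+h$.
\end{proof}

Call a pair $(x,a)\in\Gamma_f$ \emph{$\delta$-removable} if there are an open set $U\ni x$ of diameter less than $\delta$ and $g\in C_c^\infty(U)$ such that
\[
\|g\|_\alpha<\delta\qquad\text{and}\qquad a\notin\Gamma_{f+g}(\overline U).
\]
The next proposition is the central step.

\begin{proposition}\label{remove}
Let $L(F)\le1$, and suppose that almost every point is a light point of $f$. Then, for almost every $a\in\A$, each pair $(x,a)\in\Gamma_f$ is $\delta$-removable for every $\delta>0$.
\end{proposition}

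\begin{proof}
Let $E_\delta$ be the set of $x\in\Delta_f$ for which $(x,J_xf)$ is not $\delta$-removable. Since $\Gamma_{f+g}(\overline U)$ is compact, the same $U$ and $g$ serve for all nearby pairs. So $E_\delta$ is relatively closed in $\Delta_f$. For a closed ball $V$ with rational centre and radius, put
\[
A_V:=\{x\in\Delta_f\cap\operatorname{int}V:\ \Gamma_f^{-1}(J_xf)\cap V=\{x\}\}.
\]
This is a Borel set, because the existence of a point of $\Gamma_f^{-1}(J_xf)\cap V$ at distance at least $1/k$ from $x$ is a relatively closed condition. We shall prove that
\begin{equation}\label{null}
\vol(E_\delta\cap A_V)=0 .
\end{equation}
This suffices. Indeed, by Lemma \ref{lusin}, almost every fibre is then discrete and misses the null set $(\R^n\setminus\Delta_f)\cup\bigcup_{k,V}(E_{1/k}\cap A_V)$. Each point of such a fibre lies in some $A_V$, and hence in no $E_{1/k}$.

Suppose that \eqref{null} fails.

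\emph{Step 1: blow-up.} Choose $x\in E_\delta\cap A_V$ that is both a density point of this set and a light point of $f$. Let $r_j$ and $\Gamma$ be as in \eqref{lp}, and put
\[
\Gamma_j:=\Gamma_{f^{x,r_j}},\qquad G_j:=\{y\in\BB:x+r_jy\in E_\delta\cap A_V\}.
\]
The following properties hold, the last two for large $j$.
\begin{itemize}
\item[(a)] $\vol\Gamma_j(\BB\setminus G_j)\to0$.
\item[(b)] If $(y,a),(y',a)\in\Gamma_j$ with $y\in G_j$ and $y'\in\BB$, then $y'=y$.
\item[(c)] Let $U\subseteq\BB$ be open, $y\in G_j\cap U$ and $(y,a)\in\Gamma_j$. If $g\in C_c^\infty(U)$ and $[\nabla g]_\alpha\le\delta/2$, then $a\in(\Gamma_j\oplus g)(\overline U)$.
\end{itemize}
Property (a) follows from Lemma \ref{lusin}, and (b) from $x+r_j\BB\subseteq V$. Property (c) follows from the definition of $E_\delta$, because $r_j^{1+\alpha}g((\cdot-x)/r_j)$ has norm at most $(1+Cr_j^\alpha)\delta/2<\delta$ in $\C$.

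After passing to a subsequence, the closures of
\[
\Lambda_j:=\{(y,a)\in\Gamma_j\cap W_1:y\in G_j\}
\]
converge in the Hausdorff metric to a compact set $\Lambda$. It is $1$-admissible, and $(0,0)\in\Lambda\subseteq\Gamma$.

\emph{Step 2: openness.} Let $(y,a)\in\Lambda$ with $\|a\|<1$, and let $O\subseteq\BB$ be an open set containing $y$. We claim that there is $\eta>0$ such that
\begin{equation}\label{open}
\{b\in\A:\|b-a\|<\eta\}\subseteq\Gamma_j(O)\quad\text{for all large }j .
\end{equation}
The fibre $Z=\Gamma^{-1}(a)$ is compact and totally disconnected. So it has a relatively open and closed subset $Z'$ with $y\in Z'\subseteq O$. Choose an open set $U\supseteq Z'$ with $\overline U\subseteq O\setminus(Z\setminus Z')$, and $\chi\in C_c^\infty(U)$ equal to $1$ on an open set $U'\supseteq Z'$. The compact set $\overline U\setminus U'$ misses $Z$. By \eqref{lp} and $\|a\|<1$, there is $\tau>0$ such that, for large $j$,
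\begin{equation}\label{shell}
\|a'-a\|>\tau\quad\text{for all }a'\in\Gamma_j(\overline U\setminus U').
\end{equation}

Take $(y_j,a_j)\in\Lambda_j$ converging to $(y,a)$. Let $\eta>0$, and let $j$ be so large that $y_j\in U$ and $\|a_j-a\|<\eta$. Given $b$ with $\|b-a\|<\eta$, put $g=\chi\cdot(a_j-b)$. If $\eta$ is small enough, depending only on $\chi$, $\delta$ and $\tau$, then
\[
[\nabla g]_\alpha\le\delta/2,\qquad \|a_j-J_zg-a\|<\tau\quad\text{for all }z\in\BB .
\]
By (c) there is $z\in\overline U$ with $(z,a_j-J_zg)\in\Gamma_j$. By \eqref{shell}, $z\in U'$. There $J_zg=a_j-b$, so $(z,b)\in\Gamma_j$. This proves \eqref{open}.

\emph{Step 3: a continuous inverse.} Suppose that $(y,a),(y',a)\in\Lambda$ with $|y|,|y'|,\|a\|<1$ and $y\ne y'$. Apply \eqref{open} to disjoint neighbourhoods $O$ and $O'$ of $y$ and $y'$. For large $j$, a fixed ball of $\A$ lies in $\Gamma_j(O)\cap\Gamma_j(O')$. By (b) this intersection lies in $\Gamma_j(\BB\setminus G_j)$, which contradicts (a). So $y=y'$.

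Next apply \eqref{open} to $(0,0)$ and $O=B(0,1/2)$, taking $\eta<1$. Let $\|b\|<\eta$. By (a), there are $b_j\to b$ outside $\Gamma_j(\BB\setminus G_j)$. For large $j$, \eqref{open} gives $y_j\in O$ with $(y_j,b_j)\in\Lambda_j$. Passing to the limit, we find a point $\xi(b)$ with
\[
|\xi(b)|\le1/2,\qquad(\xi(b),b)\in\Lambda .
\]
This point is unique by the previous paragraph. Since $\Lambda$ is compact, $\xi$ is continuous on $\{\|b\|<\eta\}$.

\emph{Step 4: contradiction.} Let $0<r\le1$. Apply the Borsuk--Ulam theorem to $b\mapsto M_r(\xi(b),b)$ on the sphere $\|b\|=\eta/2$. It gives a point $b$ of that sphere with
\[
M_r(\xi(b),b)=M_r(\xi(-b),-b).
\]
By Lemma \ref{cover}(i), applied to $\Lambda$, we have $\|2b\|_{\xi(b),r}\le C$. Hence $\eta/2=\|b\|\le Cr^\alpha$, with $C$ independent of $r$. This is impossible for small $r$, and \eqref{null} follows.
\end{proof}

\subsection{Proofs of Theorems \ref{main}, \ref{affine} and \ref{robust}}\label{proofs}

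\begin{proof}[Proof of Theorem \ref{affine}]
Fix a closed ball $K$. We show that
\begin{equation}\label{tail}
\vol\{a\in\A:\mu_K(F-a)<\varepsilon\}\le C\varepsilon^{\sigma/(1+\alpha)}\quad\text{for small }\varepsilon>0 .
\end{equation}
We may assume that $L(F)\le1/2$. Put $r=\varepsilon^{1/(1+\alpha)}$. Split the part of $\Gamma_f$ over $K$ into $O(r^{-n})$ subsets by Lemma \ref{cover}(ii), and choose one pair $(x_i,a_i)$ from each. If $\mu_K(F-a)<\varepsilon$, there is $(x,a')\in\Gamma_f$ with $x\in K$ and $\|a-a'\|_{x,r}\le1$. By \eqref{cell}, $\|a-a_i\|_{x_i,r}\le C$ for some $i$. By \eqref{plate}, these functions $a$ fill a volume $O(r^\sigma)$. This proves \eqref{tail}.

Since $\sigma>0$, we have $\mu_K(F-a)>0$ for almost every $a$. Exhausting $\R^n$ by balls and replacing $a$ by $-a$ gives the first assertion. For small $\varepsilon$, the second follows from \eqref{margin} and \eqref{tail}, because $\sigma/(1+\alpha)=n+1-2n/(1+\alpha)$. For the remaining $\varepsilon$ it suffices to enlarge $C$.
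\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
\emph{Step 1: a covering property.} Let $\rho>0$ be small. A fixed coordinate cube centred at $0$ inside $B(0,1/4)$ contains at least $c\rho^{-n}$ points of $4\rho\Z^n$. List them so that consecutive points are at distance $4\rho$.

Let $P$ be a $\rho^\alpha$-net of $4\BB$ with $O(\rho^{-n\alpha})$ elements, and put $N=\lceil6\rho^{-1-\alpha}\rceil$. The set $I=P\times\{-N,\dots,N\}$ has $O(\rho^{-n-\sigma})$ elements, which is $o(\rho^{-n})$ because $\sigma<0$. We can therefore fix $\rho<1/4$ and assign to the elements $p\in P$ disjoint strings of consecutive points $x_{p,-N},\dots,x_{p,N}$ of the list, leaving a point $x_*$ unused. Put
\[
a_{p,k}(x):=k\rho^{1+\alpha}-\langle p,x\rangle .
\]
We claim that
\begin{equation}\label{blend}
\text{for each }\ell\in\A\text{ with }\|\ell\|\le4\text{ there is }i\in I\text{ with }\|\ell+a_i\|_{x_i,\rho}\le3 .
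\end{equation}
Choose $p\in P$ with $|\nabla\ell-p|\le\rho^\alpha$. The numbers
\[
v_k:=(\ell+a_{p,k})(x_{p,k})=k\rho^{1+\alpha}+\ell(0)+\langle\nabla\ell-p,x_{p,k}\rangle
\]
satisfy $v_{-N}<0<v_N$ and $|v_{k+1}-v_k|\le5\rho^{1+\alpha}$. So $|v_k|\le3\rho^{1+\alpha}$ for some $k$, which proves \eqref{blend}.

\emph{Step 2: the function.} Choose $\psi_0\in C_c^\infty(B(0,1))$ equal to $a_i$ on $\bar B(x_i,\rho)$ for each $i\in I$, and equal to $10$ on $\bar B(x_*,\rho)$. Define
\[
\psi_{k+1}(x):=\rho^{1+\alpha}\sum_{i\in I}\psi_k\Big(\frac{x-x_i}\rho\Big),\qquad\psi:=\sum_{k\ge0}\psi_k .
\]
The terms in the first sum have disjoint supports. Hence $|\psi_k|\le C\rho^{k(1+\alpha)}$, $|\nabla\psi_k|\le C\rho^{k\alpha}$ and $|\nabla^2\psi_k|\le C\rho^{k(\alpha-1)}$, and $\psi\in\C$ by \eqref{series}. For $y\in\BB$ and $i\in I$,
\begin{equation}\label{self}
\psi(x_i+\rho y)=a_i(x_i+\rho y)+\rho^{1+\alpha}\psi(y),\qquad\psi(x_*+\rho y)=10 .
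\end{equation}
Let $f=\psi+w$, where $w$ is smooth, vanishes on $\BB$, is negative somewhere, and equals $|x|$ for large $|x|$. Then $f\in\C$ is coercive and $\inf f<0$. Put $\varepsilon=\rho^{1+\alpha}$.

\emph{Step 3: iteration.} Let $\mathcal G$ be the set of $g\in\C$ with $\|J_0g\|\le4$ and $[\nabla g]_\alpha\le\varepsilon$. It contains every $g$ with $\|g\|_\alpha\le\varepsilon$, and its members satisfy $|g|<9$ on $\BB$. Given $g\in\mathcal G$, choose $i$ by \eqref{blend} for $\ell=J_0g$, and put
\[
g_1(y):=\rho^{-1-\alpha}(a_i+g)(x_i+\rho y).
\]
Then $[\nabla g_1]_\alpha=[\nabla g]_\alpha$ and, by \eqref{taylor},
\[
\|J_0g_1\|=\|a_i+J_{x_i}g\|_{x_i,\rho}\le3+\|J_{x_i}g-J_0g\|_{x_i,\rho}\le4 .
\]
So $g_1\in\mathcal G$. By \eqref{self}, $(\psi+g)(x_i+\rho y)=\rho^{1+\alpha}(\psi+g_1)(y)$ on $\BB$. Repeating this step gives nested balls $\bar B(c_k,\rho^k)\subseteq\BB$ and functions $g_k\in\mathcal G$ with
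\[
(f+g)(c_k+\rho^ky)=\rho^{k(1+\alpha)}(\psi+g_k)(y)\quad\text{for all }y\in\BB .
\]
The common point $\bar x$ of these balls is a zero of $f+g$. The points $u_k=c_k+\rho^kx_*$ tend to $\bar x$, and they satisfy \eqref{bumps} by the second identity in \eqref{self}. At $u_k$ the distance to the solution set is at least $\rho^{k+1}$, while the violation is at most $19\rho^{k(1+\alpha)}$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i)$\Rightarrow$(ii). For a closed ball $K$, the set $\mathcal O_K=\{g\in\C:\mu_K(F+g)>0\}$ is open. By Baire's theorem it suffices to show that it is dense. Since $F+g$ is again a system, we only need to show that $0$ lies in its closure. For $\alpha>\alpha_n$ this follows from Theorem \ref{affine}.

Let $\alpha=\alpha_n$ and $0<\delta<1/2$. We may assume that $L(F)\le1/2$. Take $h$ from Proposition \ref{prep}, so that $L(F+h)\le1$. By Lemma \ref{lusin} and Proposition \ref{remove}, there is $a\in\A$ with $\|a\|_\alpha<\delta$ such that
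\[
\Gamma_{f+h}^{-1}(a)\cap K=\{x_1,\dots,x_k\}
\]
is finite, possibly empty, and each $(x_i,a)$ is $\delta'$-removable for all $\delta'>0$. Choose the corresponding sets $U_i$ with disjoint closures, and the corresponding functions $g_i$ so that $g=\sum_i g_i$ has $\|g\|_\alpha<\delta$.

For $z\in\overline{U_i}$ we have $J_zg=J_zg_i$, so $(z,a)\notin\Gamma_{f+h+g}$. For any other $z\in K$ we have $J_zg=0$ and $z\notin\{x_1,\dots,x_k\}$, with the same conclusion. By \eqref{dict}, $h+g-a\in\mathcal O_K$, and this function has norm less than $3\delta$.

(ii)$\Rightarrow$(iii). Coercivity and strict feasibility persist under small perturbations, so density follows from Proposition \ref{crit}(ii). Openness follows from the definition of stability.

The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v) are immediate. To finish, let $\alpha<\alpha_n$ and take $f$ and $\varepsilon$ from Theorem \ref{robust}. The system with $f_t=f$ for all $t$ violates (iv). If $t_0$ is isolated in $T$, put $f_{t_0}=f$ and $f_t=f-1$ for $t\ne t_0$. Whenever $\sup_t\|\tilde f_t-f_t\|_\alpha\le\varepsilon$, we have $\tilde f=\tilde f_{t_0}$ on $\BB$. By \eqref{bumps}, $\tilde F$ has a solution at which no local error bound holds. So (v) fails too.
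\end{proof}

\section{Application to Equality Constraints and Transversality}

Let $1\le m<n$ and $d=n-m$. A map $e=(e_1,\dots,e_m)\in(\C)^m$ has $0$ as a \emph{regular value} if $De$ has rank $m$ at each zero of $e$. It has a local error bound at a zero $\bar x$ if $c\,\dd(x,e^{-1}(0))\le|e(x)|$ near $\bar x$ for some $c>0$. Thom's transversality theorem makes regularity generic among smooth maps. We now determine when it is generic in $(\C)^m$. First we transfer Theorem \ref{main} to graphs.

\begin{lemma}\label{graph}
Let $1\le k\le n$ and $\alpha\ge\alpha_k$. Let $\Psi(y)=(y,\zeta(y))\in\R^n$, where $\zeta$ is of class $C^{1,\alpha}$ near a closed ball $D\subset\R^k$. For every system $F$ on $\R^n$, the set of $g\in\C(\R^n)$ with $\mu_D((F+g)\circ\Psi)>0$ is open and dense.
\end{lemma}

\begin{proof}
After a cutoff, we may assume that $\zeta$ is defined on $\R^k$ and has compact support. Openness follows from the lower semicontinuity of $\mu_D$. Given $g_0$, apply Theorem \ref{main} to the system $(F+g_0)\circ\Psi$ on $\R^k$. It gives an arbitrarily small $\tilde g\in\C(\R^k)$ that makes this system regular. Take $g(y,z)=g_0(y,z)+\tilde g(y)$.
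\end{proof}

\begin{theorem}\label{eq}
Let $1\le m<n$, $d=n-m$ and $0<\alpha\le1$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $\alpha\ge d/(d+2)$.
\item[\rm(ii)] The maps having $0$ as a regular value form a dense $G_\delta$ subset of $(\C)^m$.
\item[\rm(iii)] The maps having a local error bound at each of their zeros are dense in $(\C)^m$.
\end{itemize}
Suppose that these hold, that $0$ is a regular value of $e\in(\C)^m$, and that $F$ is a system of class $C^{1,\alpha}$. Then, for all $g$ in a dense $G_\delta$ subset of $\C$, the constraints
\[
e(x)=0,\qquad f_t(x)+g(x)\le0\quad(t\in T)
\]
satisfy the Mangasarian--Fromovitz condition: at every solution $x$ there is $v\in\ker De(x)$ with $\langle\nabla(f_t+g)(x),v\rangle<0$ for all $t$ such that $f_t(x)+g(x)=0$.
\end{theorem}

\begin{proof}
Note that $d/(d+2)=\alpha_{d+1}$.

(i)$\Rightarrow$(ii). Fix a closed ball $K$. The maps with rank $m$ at all their zeros in $K$ form an open set. By Baire's theorem it suffices to show that this set is dense.

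We first remove the zeros of rank at most $m-2$, when $m\ge2$. Cover $K$ by $O(r^{-n})$ balls $B(x_i,r)$. Let $A:\R^n\to\R^m$ range over a bounded set of affine maps, and suppose that $e+A$ has such a zero in $B(x_i,r)$. In a matrix of rank at most $m-2$, two rows are combinations of the other $m-2$ with coefficients in $[-1,1]$; to see this, choose a row basis of maximal volume. It follows that $|(e+A)(x_i)|\le Cr$, and that two rows of $D(e+A)(x_i)$ lie within $Cr^\alpha$ of the span of the other $m-2$. That span has codimension at least $d+2$. By Fubini's theorem, these maps $A$ fill a volume $O(r^{m+2\alpha(d+2)})$. The sum over $i$ is
\[
O(r^{-d+2\alpha(d+2)})=O(r^d),
\]
which tends to $0$. After an arbitrarily small affine perturbation, we may thus assume that $De$ has rank at least $m-1$ on $e^{-1}(0)\cap K$.

Choose closed balls $K_1,\dots,K_q$ and an open neighbourhood $\mathcal N$ of $e$ with two properties. Every map in $\mathcal N$ has all its zeros in $K$ inside $\bigcup_lK_l$. For each $l$, a fixed set of $m-1$ components of every map in $\mathcal N$ has independent gradients on $K_l$. It now suffices to show, for each $l$, that the open set of maps with rank $m$ at all their zeros in $K_l$ is dense in $\mathcal N$.

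Take a map in $\mathcal N$ and keep those $m-1$ components fixed. By the implicit function theorem, their common zero set is a $C^{1,\alpha}$ manifold of dimension $d+1$ near $K_l$. Its part in $K_l$ is covered by finitely many graphs $\Psi(D)$ contained in the manifold, as in Lemma \ref{graph} with $k=d+1$, up to a permutation of coordinates. Apply that lemma to the remaining component, regarded as a system with one constraint. After an arbitrarily small perturbation, its restriction to each of these graphs has nonzero derivative at its zeros. This is the required rank condition.

(ii)$\Rightarrow$(iii) follows from the inverse function theorem.

(iii)$\Rightarrow$(i). Suppose that $\alpha<\alpha_{d+1}$, and let $f$ be given by Theorem \ref{robust} on $\R^{d+1}$. For $(y,z)\in\R^{d+1}\times\R^{m-1}$ put $e(y,z)=(z,f(y))$. Let $\tilde e=e+(g',g_m)$, where $(g',g_m)$ has small norm $\eta$ in $(\C)^m$. By the contraction principle, the equation $z+g'(y,z)=0$ has a unique solution $z=\zeta(y)$ for every $y$. The formula
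\[
D\zeta=-(\mathrm{Id}+D_zg')^{-1}D_yg',
\]
evaluated at $(y,\zeta(y))$, shows that the components of $\zeta$ have norm $O(\eta)$ in $\C$. So does $\tilde g(y):=g_m(y,\zeta(y))$. For small $\eta$, Theorem \ref{robust} applies to $f+\tilde g$ and gives points $u_k$.

The zeros of $\tilde e$ are the points $(y,\zeta(y))$ with $(f+\tilde g)(y)=0$. The points $(u_k,\zeta(u_k))$ converge to one of them and are at distance at least $\rho^{k+1}$ from all of them. Yet $|\tilde e(u_k,\zeta(u_k))|\le19\rho^{k(1+\alpha)}$. So (iii) fails.

For the last assertion, write $e^{-1}(0)$ as a countable union of graphs $\Psi(D)$ with $k=d$. Since $\alpha\ge\alpha_{d+1}>\alpha_d$, Lemma \ref{graph} and Baire's theorem give a dense $G_\delta$ set of $g$ with $\mu_D((F+g)\circ\Psi)>0$ for all these graphs. The range of $D\Psi$ is $\ker De$, so this yields the required direction $v$.
\end{proof}

For example, a single equation in the plane can always be made regular by a small $C^{1,1/3}$ perturbation when its gradient is $1/3$-H\"older. For equations in $\R^3$, the sharp exponent is $1/2$ for one equation and $1/3$ for two.

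\section{Concluding Remarks and Perspectives}

For convex systems, a common perturbation of the constraints detects unstable error bounds \cite{WTY}. For systems of class $C^{1,\alpha}$ on $\R^n$, a small common $C^{1,\alpha}$ perturbation can always restore stability exactly when $\alpha\ge(n-1)/(n+1)$. This exponent does not depend on the index set. Below it, even the existence of local error bounds can fail on an open set of data.

Two questions are left open. First, at $\alpha=\alpha_n$ our perturbation is not affine, and we do not know whether almost every affine perturbation works in that case. Second, if $T$ has no isolated point and $\alpha<\alpha_n$, our counterexample excludes only common perturbations. Perturbing the constraints independently can introduce kinks in $f$, and we do not know whether this lowers the exponent in statement (v) of Theorem \ref{main}.

\end{document}
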